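# When are direct goodness-of-fit tests minimax for deconvolution? A short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

A density is to be compared with a benchmark from a sample blurred by additive noise. The Fourier transform of the noise does not vanish and has exact order $|t|^{-\beta}$ or $\exp(-\gamma|t|^\beta)$. Loubes and Marteau (2013) stated that, on Sobolev and super-smooth classes, any test that is minimax for the blurred density is minimax for the original one. We give a short proof based on a single cut-off frequency. It covers every regime except exponential noise combined with a super-smooth class of exponent $r\ge\beta$. Like the original proof, it needs the usual lower bounds on the rates of testing. We also prove these bounds, under a tail condition on the benchmark and a bound on the derivative of the noise transform. In the remaining regime, under these two conditions and a bound on the second derivative, we show that the statement is false.

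Keywords: goodness-of-fit testing; deconvolution; minimax rates

AMS Subject Classifications: 62G10; 62C20

## 1. Introduction

Suppose that we observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$

where all the variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have a known density $g$. The observations have density $p=f*g$. We wish to decide whether $f$ equals a given density $f_0$, and we write $p_0=f_0*g$. A departure from this hypothesis can be measured by the $L^2$ distance $\|f-f_0\|$, which gives the *inverse problem* (IP), or by $\|p-p_0\|$, which gives the *direct problem* (DP).

The minimax theory of nonparametric testing is developed in Ingster (1993), and rates for the convolution model are due to Butucea (2007). In Gaussian white noise, Laurent, Loubes, and Marteau (2011) found that tests which are optimal for the direct problem are often optimal for the inverse one. Marteau and Mathé (2013) related the two separation radii in that model by an interpolation inequality. Schluttenhofer and Johannes (2020a, 2020b) analysed specific direct tests in the sequence and circular models.

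For the present model, Theorem 3.1 of Loubes and Marteau (2013) asserts that every test minimax for DP is minimax for IP. Its proof quotes the minimax rates of both problems and establishes an embedding lemma. It then matches the rates in four separate cases, with a specially chosen truncation level in each.

Our purpose is to simplify this proof. One equation defines one cut-off frequency for all regimes, and the direct and inverse radii attached to it match by definition. A pointwise inequality then passes from one problem to the other. The direct minimax rates are not needed, because Chebyshev's inequality gives all that is used about DP. The lower bounds for IP may be quoted, as in the original proof. We also derive them from a single family of perturbations, under conditions implied by those of Butucea (2007). On this second route no rate theorem is quoted and no rate is computed.

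The published statement also includes exponential noise with a super-smooth class of exponent $r\ge\beta$, although its argument is written out only for $r<\beta$. We do not prove this part, because it is false: it fails for Gaussian noise, for instance.

Section 2 sets out the two testing problems. Section 3 contains the results and the main argument, and Section 4 completes the proofs.

## 2. The two testing problems

Let $\Phi_\nu(t)=\int e^{itx}\nu(x)\,dx$, and put

$$\|\nu\|_h^2=\frac1{2\pi}\int|\Phi_\nu|^2h^2,\qquad \mathcal E(h,L)=\{f\text{ a density}:\ \|f\|_h^2<L\}.$$

The weight is either $h(t)=|t|^s$ (Sobolev class) or $h(t)=\exp(\alpha|t|^r)$ (super-smooth class), with positive parameters. **In the Sobolev case we set $r=0$.** Throughout, $f_0\in\mathcal E(h,L)$ and $\xi\in(0,1)$ are fixed.

The decay of $\Phi_g$ is described by

$$b(t)=(1+|t|)^{-\beta}\quad\text{(mildly ill-posed)}\qquad\text{or}\qquad b(t)=e^{-\gamma|t|^\beta}\quad\text{(severely ill-posed)},$$

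where $\beta,\gamma>0$.

A test $\Delta$ takes the value 1 when it rejects $f=f_0$. Its risk for IP at radius $\psi$ is

$$R_n^{\rm IP}(\Delta,\psi)=P_{f_0}(\Delta=1)+\sup\{P_f(\Delta=0):\ f\in\mathcal E(h,L),\ \|f-f_0\|>\psi\},$$

with $\sup\emptyset=0$. The risk $R_n^{\rm DP}$ is obtained by replacing $\|f-f_0\|$ with $\|p-p_0\|$. Note that $f\in\mathcal E(h,L)$ if and only if $p\in\mathcal E(h/|\Phi_g|,L)$. In DP one may also let $p$ range over all densities of the latter class, convolutions or not. Our proofs hold with either convention.

For each problem we use the definitions of Loubes and Marteau (2013), in the following words.

- A test $\Delta_n$ *attains* $\psi_n$ if $\limsup_n R_n(\Delta_n,C\psi_n)\le\xi$ for all large $C$.
- The sequence $\psi_n$ is a *lower rate* if $\liminf_n\inf_\Delta R_n(\Delta,c\psi_n)\ge\xi$ for all small $c>0$.
- A test is *minimax* if it attains a lower rate.

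The risk is non-increasing in the radius. Hence, for any lower rate $\psi_n$ and any tests $\Delta_n$,

$$R_n(\Delta_n,\varphi_n)\le\xi/2\ \text{ for all large }n\quad\Longrightarrow\quad\psi_n=O(\varphi_n).\tag{1}$$

Table 1 lists the rates that Loubes and Marteau (2013) take as the minimax rates of IP in the regimes covered by their proof.

Table 1. Rates for IP. Here $t_n$ solves $2\alpha t^r+2\gamma t^\beta=\log n-\log\log n$.

| | Mildly ill-posed | Severely ill-posed |
|---|---|---|
| Sobolev | $n^{-2s/(4s+4\beta+1)}$ | $(\log n)^{-s/\beta}$ |
| Super-smooth | $n^{-1/2}(\log n)^{(\beta+1/4)/r}$ | $\exp(-\alpha t_n^r)$, for $r<\beta$ |

## 3. Comparison of the two problems

We work under the following condition on the noise.

**Assumption A1.** *There are $c_1,c_2>0$ such that $c_1b\le|\Phi_g|\le c_2b$ on $\mathbb R$.*

This combines the definition of ill-posedness in Loubes and Marteau (2013) with their Assumption A1. Their polynomial lower bound has to be read away from the origin, since $|\Phi_g|\le1$.

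The next condition is used only to prove lower bounds.

**Assumption A2.** *For some $c_0>0$, $f_0(x)\ge c_0/(1+x^2)$ on $\mathbb R$. For large $|t|$, $\Phi_g$ is continuously differentiable and $|\Phi_g'(t)|\le c_3|t|^Ab(t)$. Here $A=0$ in the mildly ill-posed case, and $A\ge0$ is arbitrary in the severely ill-posed case.*

The source of Table 1, Butucea (2007), proves lower bounds under her condition (23) and her Assumption (P) or (E). These imply A2.

### 3.1. *Optimality of direct methods*

Let $\tau=\tau_n$ be the positive solution of $\tau^{1/4}h(\tau)/b(\tau)=\sqrt n$. The left side increases continuously from $0$ to $\infty$, so $\tau$ is unique and tends to infinity. Set

$$\rho_n=\frac1{h(\tau)},\qquad \delta_n=b(\tau)\rho_n=\frac{\tau^{1/4}}{\sqrt n}.\tag{2}$$

This is the usual balance between the bias and the standard deviation of a direct test; compare Schluttenhofer and Johannes (2020a, 2020b).

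**Theorem 3.1.** *Suppose that A1 holds.*

1. *Every test minimax for DP attains $\rho_n$ for IP.*
2. *Let the problem be mildly ill-posed, or severely ill-posed with $r<\beta$. Then every test minimax for DP is minimax for IP, under either of the following conditions:*
   - *(a) the relevant entry of Table 1 is a lower rate for IP;*
   - *(b) Assumption A2 holds.*

Condition (a) is the premise of the original proof, so version (a) adds no hypothesis to it. Version (b) removes the reliance on published rates.

The two problems are linked by the following inequality. It is a pointwise form of the truncation idea of Laurent et al. (2011) and Loubes and Marteau (2013, Lemma 3.2).

**Lemma 3.2.** *Under A1, every $f\in\mathcal E(h,L)$ satisfies*

$$\frac{\|f-f_0\|^2}{\rho_n^2}\le\frac{\|p-p_0\|^2}{c_1^2\delta_n^2}+4L.$$

*Proof.* For every $t$,

$$\frac1{\rho_n^2}\le\frac{b(t)^2}{\delta_n^2}+h(t)^2.$$

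Indeed, the first term on the right suffices when $|t|\le\tau$, and the second when $|t|\ge\tau$. Multiply by $|\Phi_f-\Phi_{f_0}|^2/2\pi$ and integrate, using $b\le|\Phi_g|/c_1$ and $\|f-f_0\|_h^2\le4L$. ∎

Section 4.1 establishes two bounds.

**(U)** Under A1, there are tests $\Delta_n^\circ$ and a constant $C_0$ with $R_n^{\rm DP}(\Delta_n^\circ,C_0\delta_n)\le\xi/2$ for all large $n$.

**(L)** Under the hypotheses of part 2, $\rho_n$ is a lower rate for IP.

The theorem follows from them. Let $\Delta_n$ be minimax for DP. By (U) and (1), the lower rate that it attains is $O(\delta_n)$, so it attains $\delta_n$. For $C^2>4L$, Lemma 3.2 gives

$$R_n^{\rm IP}(\Delta_n,C\rho_n)\le R_n^{\rm DP}\big(\Delta_n,\ c_1\sqrt{C^2-4L}\;\delta_n\big).$$

Thus $\Delta_n$ attains $\rho_n$ for IP, which is part 1. Together with (L), this gives part 2.

### 3.2. *A limitation of direct methods*

The restriction $r<\beta$ cannot be removed.

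**Theorem 3.3.** *Let the problem be severely ill-posed and the class super-smooth with $r\ge\beta$. Assume A1 and A2. Assume also that, for large $|t|$, $\Phi_g$ is twice continuously differentiable with $|\Phi_g''(t)|\le c_3|t|^Ab(t)$. Then there is a test that is minimax for DP and not for IP.*

For an example, take standard Gaussian noise, $h(t)=e^{t^2}$ and

$$f_0(x)=\frac{1-\cos x}{2\pi x^2}+\frac{1+\cos x}{2\pi(x-\pi)^2}\ \ge\ \frac1{\pi(|x|+\pi)^2}.$$

This density is the average of the Fejér density and its translate by $\pi$. Its Fourier transform vanishes outside $[-1,1]$, so $\|f_0\|_h$ is finite. All the hypotheses hold once $L>\|f_0\|_h^2$.

### 3.3. *Conclusion*

Under A1, minimaxity for DP always guarantees the radius $1/h(\tau)$ for IP. When the lower bounds hold, in particular under A2, this radius is optimal in the four regimes of Table 1. Under the hypotheses of Theorem 3.3 it is not, and a test that weights the frequencies by $b^{-2}$ does strictly better. When neither (a) nor (b) holds, we claim only part 1 of Theorem 3.1.

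## 4. Proofs

Below, $n$ is large. The letters $C$ and $c$ stand for positive constants whose values may change. They depend only on $f_0,g,h,L,\xi$, and in particular not on $n$ or on the small parameter $\eta\in(0,1)$ introduced later. We write $x_n\asymp y_n$ when $c\le x_n/y_n\le C$, and $|a|$ for the Euclidean norm of a vector.

### 4.1. *Proof of Theorem 3.1*

It remains to prove (U) and (L).

#### 4.1.1. *The upper bound (U)*

We use a standard split-sample quadratic statistic. The general weight $k$ will serve again in Section 4.2.

Let $\hat\Phi_1,\hat\Phi_2$ be the empirical characteristic functions of two disjoint subsamples of size $N=\lfloor n/2\rfloor$. For an even, bounded, compactly supported $k\ge0$ with $\|k\|>0$, put

$$U=\int(\hat\Phi_1-\Phi_{p_0})\overline{(\hat\Phi_2-\Phi_{p_0})}\,k,\qquad D=\int|\Phi_p-\Phi_{p_0}|^2k,\qquad v=\frac{\|k\|}{n}.$$

The statistic $U$ is real because $k$ is even. Let $\xi'=\min(\xi,1-\xi)/4$.

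**Lemma 4.1.** *There is $K=K(\xi,L)$ with the following property. For every density $p\in\mathcal E(h/|\Phi_g|,L)$, the test $\mathbf 1\{U>Kv\}$ rejects with probability at most $\xi'$ if $D\le Kv/2$, and accepts with probability at most $\xi'$ if $D\ge2Kv$.*

*Proof.* The processes $Z_i=\hat\Phi_i-\Phi_p$ are independent and centred. Their covariance is $\Gamma/N$, where

$$\Gamma(t,t')=\Phi_p(t-t')-\Phi_p(t)\overline{\Phi_p(t')}.$$

We have $|\Phi_p|\le1$, and $h/|\Phi_g|\ge1$ outside $[-1,1]$. Hence

$$\int|\Gamma(t,t')|^2dt'\le4\|\Phi_p\|^2\le4(2+2\pi L).$$

Since $|\Gamma|$ is symmetric and $2k(t)k(t')\le k(t)^2+k(t')^2$,

$$S^2:=\iint|\Gamma(t,t')|^2k(t)k(t')\,dt\,dt'\le4(2+2\pi L)\|k\|^2.$$

With $\mu=\Phi_p-\Phi_{p_0}$, write

$$U-D=\int Z_1\bar\mu\,k+\int\mu\bar Z_2\,k+\int Z_1\bar Z_2\,k.$$

By Cauchy–Schwarz, each of the first two terms has second moment at most $DS/N$. The third has second moment $S^2/N^2$. So $E(U-D)^2\le C_L(Dv+v^2)$, where $C_L$ depends only on $L$.

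Each of the two errors in the statement forces $|U-D|\ge\max(D,Kv)/2$. By Chebyshev's inequality this has probability at most $4C_L(K^{-1}+K^{-2})$, which is below $\xi'$ for large $K$. ∎

Let $\Delta_n^\circ$ be this test with $k=\mathbf 1_{[-\tau,\tau]}$, so that $v=\sqrt2\,\delta_n^2$. Outside $[-\tau,\tau]$ we have $|\Phi_g|/h\le c_2\delta_n$. Therefore

$$D\ge2\pi\big(\|p-p_0\|^2-4Lc_2^2\delta_n^2\big).$$

For $C_0$ large, $\|p-p_0\|>C_0\delta_n$ thus implies $D\ge2Kv$. Under the null hypothesis $D=0$. The risk is at most $2\xi'\le\xi/2$, which proves (U).

#### 4.1.2. *The lower bound (L) under condition (a)*

It suffices to read off from (2) that $\rho_n$ has the order shown in Table 1.

In the mildly ill-posed case, $\rho_n\asymp n^{-1/2}\tau^{\beta+1/4}$. Here $\tau\asymp n^{2/(4s+4\beta+1)}$ for Sobolev classes and $\tau\asymp(\log n)^{1/r}$ for super-smooth ones, which gives the first column.

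In the severely ill-posed case, $\tau\asymp(\log n)^{1/\beta}$, which gives the Sobolev entry. For the last entry, $2\alpha\tau^r+2\gamma\tau^\beta=\log n-\frac12\log\tau$. So $\tau^\beta-t_n^\beta=O(\log\tau)$, and hence $\tau^r-t_n^r=O(\tau^{r-\beta}\log\tau)\to0$.

This completes the proof under the premise of Loubes and Marteau (2013).

#### 4.1.3. *The lower bound (L) under condition (b)*

This subsection replaces the appeal to published lower bounds and does not use Section 4.1.2. Its tools are known. Random signs come from Ingster (1993), and the function $w$ below is a scaling function of the type constructed by Meyer (1992). The control of a $\chi^2$ distance through Cauchy tails and Plancherel's formula follows Fan (1991) and Butucea (2007). Frequency bands of width $\tau^{1-r}$ appear in Butucea and Tsybakov (2008).

**Lemma 4.2.** *Under A2, there is $\kappa=\kappa(\xi,f_0,g)>0$ with the following property. Let $u_1,\dots,u_m$ be real functions with zero integral, such that $p_\theta=p_0+\sum_j\theta_ju_j$ is a density for each $\theta\in\{-1,1\}^m$. Suppose that*

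$$\int(1+x^2)\Big(\sum_ja_ju_j\Big)^2\le\lambda|a|^2\quad\text{for all }a\in\mathbb R^m,\qquad\text{and}\qquad n^2m\lambda^2\le\kappa.$$

*Then every test satisfies $P_0(\Delta=1)+\max_\theta P_\theta(\Delta=0)\ge\xi$, where $P_0$ and $P_\theta$ are the laws of $n$-samples from $p_0$ and $p_\theta$.*

*Proof.* From $1+(x-y)^2\le2(1+x^2)(1+y^2)$ we get $p_0(x)\ge c/(1+x^2)$. So the Gram matrix $G=(\int u_iu_j/p_0)_{i,j}$ has operator norm at most $C\lambda$.

Let $\Lambda$ be the average over $\theta$ of $dP_\theta/dP_0$. For independent uniform sign vectors $\theta,\theta'$,

$$E_0\Lambda^2=E(1+\theta^\top G\theta')^n\le Ee^{n\theta^\top G\theta'}\le Ee^{n^2|G\theta|^2/2}\le e^{C\kappa}.$$

The first inequality uses $1+\theta^\top G\theta'=\int p_\theta p_{\theta'}/p_0\ge0$, and the second uses $\cosh x\le e^{x^2/2}$. The sum of the two errors is at least

$$1-\tfrac12E_0|\Lambda-1|\ge1-\tfrac12(e^{C\kappa}-1)^{1/2},$$

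which exceeds $\xi$ for small $\kappa$. ∎

*The perturbations.* Take a smooth even $\chi\ge0$, supported in $[-4,4]$ and positive on $[-\pi,\pi]$. Define $w$ by

$$\Phi_w=\chi\Big/\Big(\sum_{j\in\mathbb Z}\chi(\cdot+2\pi j)^2\Big)^{1/2}.$$

Then $w$ is a real Schwartz function. Its integer translates are orthonormal, because $\sum_j\Phi_w(\cdot+2\pi j)^2=1$.

Given a band $I=[T-4\ell,T+4\ell]\subset(0,\infty)$, let $m=\lceil\ell\rceil$ and $M=m/\ell\geq1$. Put

$$e_j(x)=\sqrt{2\ell}\,w(\ell x-j)\cos(Tx)\quad(1\le j\le m),\qquad e_a=\sum_ja_je_j\quad(a\in\mathbb R^m).$$

The transforms $\Phi_{e_j}$ are supported in $I\cup(-I)$, so $\int e_j=0$. The $e_j$ are orthonormal. Indeed $2\cos^2(Tx)=1+\cos(2Tx)$, and the transform of $w(\ell x-i)w(\ell x-j)$ vanishes at $\pm2T$ because $2T>8\ell$.

Since $|x|\le M(1+|\ell x-j|)$ and $w$ decays rapidly,

$$(1+x^2)\sum_j|e_j(x)|\le CM^2\sqrt\ell.\tag{3}$$

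Moreover $e_a^2\le(\sum_j|e_j|)(\sum_ja_j^2|e_j|)$ and $\int|e_j|\le C/\sqrt\ell$. Together with (3), these give

$$\int(1+x^2)e_a^2\le CM^2|a|^2.\tag{4}$$

*The band.* Let $B=\max_I(|\Phi_g|+|\Phi_g'|)$. We choose $I$ so that

$$\max_Ih\le Ch(\tau),\qquad M^2\rho_n\to0,\tag{5}$$

$$\frac\tau m\Big(\frac{MB}{b(\tau)}\Big)^4\le C.\tag{6}$$

In the mildly ill-posed case take $I=[\tau/2,\tau]$. Then $m\ge\ell=\tau/16$, $M\le2$ and $B\le Cb(\tau)$, so (5) and (6) hold.

In the severely ill-posed case take

$$I=[\tau+\ell,\tau+9\ell],\qquad\ell=\tau^{1-r},\tag{7}$$

so that $M\le1+\tau^{r-1}$. For Sobolev classes (5) is immediate. For super-smooth classes it follows from $(\tau+9\ell)^r-\tau^r\to9r$ and $\rho_n=e^{-\alpha\tau^r}$. Thus (5) holds for every $r$. Next, $(\tau+\ell)^\beta-\tau^\beta\ge c\tau^{\beta-r}$, so

$$B/b(\tau)\le C\tau^A\exp(-c\tau^{\beta-r}).$$

When $r<\beta$, this decays faster than any power of $\tau$, which gives (6).

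*The alternatives.* For $\theta\in\{-1,1\}^m$, set

$$f_\theta=f_0+\eta\rho_nm^{-1/2}e_\theta.\tag{8}$$

By (3) and (5), $(1+x^2)|f_\theta-f_0|\le CM^2\rho_n\to0$, so $f_\theta$ is a density by A2. By (5) again, $\|f_\theta\|_h\le\|f_0\|_h+C\eta<\sqrt L$ for small $\eta$. Hence $f_\theta\in\mathcal E(h,L)$, and $\|f_\theta-f_0\|=\eta\rho_n$.

Plancherel's formula reads $2\pi\int(1+x^2)\nu^2=\|\Phi_\nu\|^2+\|\Phi_\nu'\|^2$. With the product rule and (4), it yields

$$\int(1+x^2)(e_a*g)^2\le2B^2\int(1+x^2)e_a^2\le CB^2M^2|a|^2.$$

Apply Lemma 4.2 with $u_j=\eta\rho_nm^{-1/2}e_j*g$ and $\lambda=C\eta^2\rho_n^2B^2M^2/m$. By (2), $n^2\rho_n^4=\tau/b(\tau)^4$. So (6) gives $n^2m\lambda^2\le C\eta^4\le\kappa$ for small fixed $\eta$. Every test therefore has risk at least $\xi$ at any radius below $\eta\rho_n$. This proves (L) and completes the proof of Theorem 3.1. ∎

### 4.2. *Proof of Theorem 3.3*

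The required test is $\Delta_n^\circ$ from Section 4.1.1.

#### 4.2.1. *The test is minimax for DP*

By (U), it suffices to show that $\delta_n$ is a lower rate for DP. Take the functions $e_j$ of the band $I=[\tau/2,\tau]$, and define real functions $\nu_j$ by $\Phi_{\nu_j}=\Phi_{e_j}/\Phi_g$.

The derivatives of $\Phi_{e_j}$ of orders 0, 1 and 2 are bounded by $\int(1+x^2)|e_j|\le C$. On $I\cup(-I)$, those of $1/\Phi_g$ are bounded by $C\tau^{2A}/b(\tau)$. Fourier inversion gives

$$(1+x^2)|\nu_j(x)|\le\frac1{2\pi}\int\big(|\Phi_{\nu_j}|+|\Phi_{\nu_j}''|\big)\le\frac{C\tau^{2A+1}}{b(\tau)}.$$

So $\nu_j$ is integrable, with $\int\nu_j=0$ and $\nu_j*g=e_j$. The functions $\tilde f_\theta=f_0+\eta\delta_nm^{-1/2}\sum_j\theta_j\nu_j$ satisfy

$$(1+x^2)|\tilde f_\theta-f_0|\le C\tau^{2A+3/2}e^{-\alpha\tau^r}\to0,\qquad\|\tilde f_\theta-f_0\|_h\le\eta/c_1.$$

For small $\eta$ they therefore belong to $\mathcal E(h,L)$, and $\|\tilde f_\theta*g-p_0\|=\eta\delta_n$.

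By (4), Lemma 4.2 applies with $u_j=\eta\delta_nm^{-1/2}e_j$ and $\lambda=C\eta^2\delta_n^2/m$, since

$$n^2m\lambda^2\le C\eta^4\tau/m\le C\eta^4\le\kappa$$

for small $\eta$. Hence $\delta_n$ is a lower rate for DP.

#### 4.2.2. *The test attains no rate $o(\rho_n)$ for IP*

Take $f_\theta$ as in (8), with the band (7). Its membership of $\mathcal E(h,L)$ relied on (5), which holds for every $r$, and not on (6). It lies at distance $\eta\rho_n$ from $f_0$.

The transform of $f_\theta-f_0$ vanishes on $[-\tau,\tau]$, so $D=0$. Lemma 4.1 gives $P_{f_\theta}(\Delta_n^\circ=0)\ge1-\xi'>\xi$. Thus $\Delta_n^\circ$ attains no rate of order $o(\rho_n)$ for IP.

#### 4.2.3. *Every lower rate for IP is $o(\rho_n)$*

Define $\sigma>\tau$ by $h(\sigma)=h(\tau)\log\tau$. Use Lemma 4.1 with $k=b^{-2}\mathbf 1_{[-\sigma,\sigma]}$. For $f\in\mathcal E(h,L)$,

$$D\ge2\pi c_1^2\big(\|f-f_0\|^2-4Lh(\sigma)^{-2}\big).$$

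The resulting test therefore has risk at most $\xi/2$ for IP at a radius $\varphi_n$ with $\varphi_n^2=C(v+h(\sigma)^{-2})$. By the choice of $\sigma$, $h(\sigma)^{-2}=o(\rho_n^2)$.

To bound $v$, note that $r\ge\beta$ and $\sigma>\tau\ge1$ imply

$$\sigma^\beta-\tau^\beta\le\sigma^r-\tau^r=\alpha^{-1}\log\log\tau.$$

In particular $\sigma/\tau\to1$. By l'Hôpital's rule, $\int_0^\sigma b^{-4}\le C\sigma^{1-\beta}b(\sigma)^{-4}$. Since $\rho_n^2=\sqrt\tau/(nb(\tau)^2)$, we obtain

$$v\le\frac{C\sigma^{(1-\beta)/2}}{n\,b(\sigma)^2}\le C\tau^{-\beta/2}(\log\tau)^{2\gamma/\alpha}\rho_n^2=o(\rho_n^2).$$

So $\varphi_n=o(\rho_n)$, and by (1) every lower rate for IP is $o(\rho_n)$. By Section 4.2.2, $\Delta_n^\circ$ attains none of them, so it is not minimax for IP. ∎
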